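\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\diag}{Diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Hb}{\bar H}

\title{\bf Identifiability of Sparse NMF with $\ell_2$-Norm Constraints\\ under an Adapted Sufficiently Scattered Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse nonnegative matrix factorization (NMF) fits a nonnegative matrix $V$ by a product $WH$, with an $\ell_1$ penalty on $H$ and unit $\ell_2$-norm constraints on the columns of $W$. It has been in use for more than twenty years but, unlike minimum-volume NMF, it has lacked a theory of global identifiability. In this paper, we prove that the true factors are its unique global minimizer under a geometric condition: the cone generated by the row-normalized $H$ contains an explicit ellipsoid determined by $W$, with no unnecessary contact. We assume neither that $W$ is incoherent nor that the columns of $H$ have few nonzeros. For equiangular $W$, the condition is exactly the sufficiently scattered condition of minimum-volume NMF. We show that the ellipsoid is minimal, and that a convex program built from $V$ alone tests the condition and returns the factors. We then obtain (1)~explicit criteria for data without pure pixels, (2)~recovery from a number of random samples linear in the rank, at any fixed density below one, and (3)~an error bound linear in the noise level for every $\beta$-divergence with $\beta\le2$.
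\end{abstract}

\noindent\textbf{Keywords}: nonnegative matrix factorization (NMF), sparsity, identifiability, sufficiently scattered condition, $\beta$-divergences, robustness to noise

\section{Introduction}

Nonnegative matrix factorization (NMF) represents a data matrix $V\in\R_+^{F\times N}$ as a product of a dictionary $W\in\R_+^{F\times K}$ and activations $H\in\R_+^{K\times N}$. In source separation and hyperspectral unmixing, the columns of $W$ are read as physical sources. This reading is justified only if the model is \emph{identifiable}, that is, if its optimal solutions are the factors that generated the data. Plain NMF often has a continuum of optimal solutions, so a penalty is added to select one.

One of the oldest and most common choices is sparse NMF~\cite{hoyer,eggert}:
\begin{equation}\label{eq:pen}
\min_{W'\in\R_+^{F\times K},\,H'\in\R_+^{K\times N}} D_\beta(V|W'H')+\lambda\|H'\|_1
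\quad\text{such that}\quad \|w'_k\|=1\ \text{ for }1\le k\le K.
\end{equation}
Here $w'_k$ is the $k$th column of $W'$, $\|\cdot\|$ is the Euclidean norm, $\|H'\|_1$ is the sum of the entries of $H'$, and $D_\beta$ is the entrywise sum of the $\beta$-divergence
\begin{equation}\label{eq:beta}
d_\beta(x|y)=\int_y^x(x-t)\,t^{\beta-2}\,dt\ \in[0,\infty].
\end{equation}
The values $\beta=2,1,0$ give least squares, the Kullback--Leibler divergence and the Itakura--Saito divergence. Without noise, the corresponding problem is
\begin{equation}\label{eq:exact}
\min_{W'\in\R_+^{F\times K},\,H'\in\R_+^{K\times N}}\|H'\|_1
\quad\text{such that}\quad V=W'H'\ \text{ and }\ \|w'_k\|=1\ \text{ for all }k.
\end{equation}

Leplat, Gillis and Idier~\cite{lgi} designed multiplicative updates for \eqref{eq:pen} and for minimum-volume (min-vol) NMF. The two models stand on different footings in their paper. Min-vol NMF is motivated by identifiability, which is known to hold under the sufficiently scattered condition (SSC)~\cite{hss,fmhs,lin15,fhs}. For \eqref{eq:pen}, the norm constraints serve to fix the scaling, and the evidence for recovery is experimental: the estimated abundance maps improve when sparsity is increased. Does \eqref{eq:pen} also identify the sources?

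Earlier work leaves this question open.
\begin{itemize}
\item \emph{Local results.} For $\ell_1$ dictionary learning with unit-norm atoms, Gribonval and Schnass~\cite{gs} give conditions for the true dictionary to be a local minimizer; see also the recent analysis of Dorrell~\cite{dorrell}. Wang, Wu and Yu~\cite{wwy} prove, in random models that allow nonnegative coefficients, that it is the only \emph{sharp} local minimizer. They also show that it need not be a global minimizer.

\item \emph{Global results for other criteria.} Guarantees exist when a volume term replaces the norm constraints~\cite{hu,vuthanh}, or when the zeros of $H$ are exploited directly~\cite{abdolali}.

\item \emph{Scattering that depends on the dictionary.} The closest result is due to Dorrell, Latham and Whittington~\cite{dlw}. For a wide affine autoencoder with nonnegative activities and quadratic penalties, they characterize identifiability by the inclusion of an ellipsoid that depends on the mixing matrix. They suggest that similar ideas may extend to dictionary learning. Their objective and their ellipsoid differ from ours.
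\end{itemize}
As far as we know, no deterministic scattering condition weaker than separability (the presence of a pure pixel for every source~\cite{ds}) was known to make \eqref{eq:exact} identifiable for a general positive dictionary.

\paragraph{Outline and contribution}
In Section~\ref{sec:framework}, we answer the question when $\rank(V)=K$. We proceed in three steps.
\begin{itemize}
\item First, we attach to $W$ an ellipsoid inscribed in the nonnegative orthant. Putting it in place of the ball in the SSC gives the \emph{$W$-SSC}, under which the true factors are the unique solution of~\eqref{eq:exact} (Theorem~\ref{th:main}).
\item Second, we show that the contact points of this ellipsoid are necessary, and that no smaller convex cone can replace the cone it generates (Proposition~\ref{prop:nec}). The classical SSC is not enough.
\item Third, we give a convex program that decides from $V$ whether the condition holds and, if so, returns the factors (Proposition~\ref{prop:socp}).
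\end{itemize}
We then apply these results in two settings:
\begin{enumerate}
\item deterministic activations without pure pixels (Section~\ref{sec:det}), and
\item random activations of any fixed density, for which $O(K)$ samples suffice when the dictionary is well spread or the data are whitened (Section~\ref{sec:random}).
\end{enumerate}
Section~\ref{sec:noise} extends the guarantee to the penalized model~\eqref{eq:pen} with noisy data.

\section{General framework for the identifiability of sparse NMF}\label{sec:framework}

We write $e$ for the all-one vector, $e_k$ for the $k$th coordinate vector, and $\|A\|_2$ for the spectral norm. The cone generated by the columns of $A$ is $\cone(A)$, and its dual is $\cone^*(A)=\{a\mid A^Ta\ge0\}$. The following assumption is in force throughout.

\begin{assumption}\label{ass}
$V=WH$, where $W\in\R_+^{F\times K}$ has columns of unit norm, $H\in\R_+^{K\times N}$, and $\rank(V)=K\ge2$.
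\end{assumption}

The row sums $m=He$ are then positive. We set
\[
M=\diag(m),\qquad \Hb=M^{-1}H,\qquad \Delta=ee^T-W^TW.
\]
Thus $\Hb e=e$, $V=WM\Hb$, and $\Delta_{jk}=\frac12\|w_j-w_k\|^2$.

\subsection{The ellipsoid of a dictionary}

For $x\in\R^F$ and $a\in\R^K$, define
\[
\varphi(x)=e-W^Tx,\qquad \psi(a)=e^Ta-\|Wa\|=\min_{\|x\|\le1}a^T\varphi(x).
\]
For a unit vector $x$, the $k$th entry of $\varphi(x)$ is $\frac12\|x-w_k\|^2$. The image of the unit ball under $\varphi$ is an ellipsoid centered at $e$, and we denote by
\[
\Ec(W)=\{t\varphi(x)\mid t\ge0,\ \|x\|\le1\}
\]
the cone it generates. We also need the sphere circumscribed about the columns of $W$,
\[
\Sc=\{Wa\mid e^Ta=1,\ \|Wa\|=1\}.
\]

\begin{proposition}\label{prop:geo}
\begin{enumerate}
\item[(a)] $\Ec(W)$ is a closed convex cone in $\R^K_+$, with $e$ in its interior. Its dual is $\{a\mid\psi(a)\ge0\}$.
\item[(b)] Let $a\neq0$ and $\psi(a)=0$. Then $x=Wa/e^Ta\in\Sc$, and the hyperplane $a^\perp$ meets $\Ec(W)$ exactly in the ray of $\varphi(x)$. The vectors $\varphi(x)$ with $x\in\Sc$ generate $\Ec(W)$.
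\item[(c)] $\psi$ is positively homogeneous, and $\psi(a+b)\ge\psi(a)+\psi(b)$. If $c\ge0$, then $\psi(c)\ge0$, with equality if and only if $c$ has at most one nonzero entry.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The ellipsoid is compact, convex and nonnegative. It does not contain $0$, since this would require $x=w_k$ for all $k$. It contains a neighborhood of $e$ because $W^T$ is onto. The dual cone is read from the second expression for $\psi$.

(b) We have $e^Ta=\|Wa\|>0$, so $x\in\Sc$. By the equality case of the Cauchy--Schwarz inequality, $x$ is the only point of the unit ball at which $a^T\varphi$ vanishes. Next, a nonzero boundary point $t\varphi(x')$ of $\Ec(W)$ has a supporting vector $a\neq0$, for which $0=a^T\varphi(x')\ge\psi(a)\ge0$. Every boundary ray is therefore of the above form, and a closed pointed convex cone of dimension at least two is generated by its boundary.

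(c) This is the triangle inequality and its equality case, the columns of $W$ being linearly independent unit vectors.
\end{proof}

Taking $a=e_j$ shows that $\Ec(W)$ touches the $j$th facet of the orthant along $\varphi(w_j)=\Delta e_j$.

\begin{definition}
The matrix $H$ satisfies the \emph{$W$-SSC} if
\begin{enumerate}
\item[(S1)] $\Ec(W)\subseteq\cone(\Hb)$, or equivalently $\psi\ge0$ on $\cone^*(\Hb)$, and
\item[(S2)] the only zeros of $\psi$ in $\cone^*(\Hb)$ are the nonnegative multiples of $e_1,\dots,e_K$.
\end{enumerate}
\end{definition}

The cone $\cone^*(\Hb)$ is polyhedral and contains $\R_+^K$. By Proposition~\ref{prop:geo}(c), the $W$-SSC is therefore equivalent to the following finite test:
\begin{equation}\label{eq:test}
\cone^*(\Hb)\text{ is generated by }e_1,\dots,e_K\text{ and finitely many }r_i\text{ with }\psi(r_i)>0.
\end{equation}
A separable $H$, for which $\cone(H)=\R^K_+$, passes this test for every $W$. For $W=I$, the definition is the classical SSC for $\Hb$. The same is true whenever $W$ is \emph{equiangular}, that is, $\Delta=\delta(ee^T-I)$ for some $\delta>0$. Indeed,
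\begin{equation}\label{eq:quad}
(e^Ta)^2-\|Wa\|^2=a^T\Delta a,
\end{equation}
so the condition depends on $\Delta$ only up to a positive factor. In particular, the columns of $W$ may be arbitrarily close to one another.

\subsection{Identifiability via a trace identity}

We can now state the main result. Its proof starts as for min-vol NMF~\cite{fhs}, by writing a competing $H'$ in terms of vectors of the dual cone. The determinant inequality used there is replaced by an exact formula for the excess cost.

\begin{theorem}\label{th:main}
If (S1) holds, then $(W,H)$ is a global minimizer of \eqref{eq:exact}. If $H$ satisfies the $W$-SSC, then every global minimizer is of the form $(W\Pi,\Pi^TH)$ for a permutation matrix $\Pi$.
\end{theorem}

\begin{proof}
Let $(W',H')$ be feasible. Since $\rank(V)=K$, the matrices $H'$ and $\Hb$ have the same row space. Hence $H'=A\Hb$ for an invertible matrix $A$, whose rows $a_j^T$ satisfy $a_j\in\cone^*(\Hb)$. From $W'A\Hb=WM\Hb$ we get $W'A=WM$. Since $\Hb e=e$ and $\|w_k\|=1$,
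\[
\|H'\|_1=\sum_je^Ta_j,\qquad
\|H\|_1=\tr(W^TWM)=\tr(W^TW'A)=\sum_ja_j^TW^Tw'_j.
\]
Subtracting gives
\begin{equation}\label{eq:id}
\|H'\|_1-\|H\|_1=\sum_ja_j^T\varphi(w'_j)\ \ge\ \sum_j\psi(a_j).
\end{equation}
The right-hand side is nonnegative under (S1). If $(W',H')$ is optimal, then $\psi(a_j)=0$ for all $j$. Under (S2), $A$ is thus a permutation matrix times a positive diagonal matrix. The relation $W'A=WM$ and the norm constraints give $W'=W\Pi$, and then $H'=\Pi^TH$.
\end{proof}

\begin{remark}\label{rem:sign}
The proof uses neither $W\ge0$ nor $W'\ge0$, and it applies to any Euclidean norm on the column space of $V$. The curvature of the constraint is essential. Under the linear constraint $W'^Te=e$, every exact NMF has the same cost $\|H'\|_1=e^TVe$.
\end{remark}

\subsection{How much of the condition is necessary}

We give three converse statements. The positivity assumptions in them only keep the competing dictionaries nonnegative, and can be dropped if $W'$ is allowed to have any sign.

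\begin{proposition}\label{prop:nec}
\begin{enumerate}
\item[(a)] Let $W>0$. If $(W,H)$ is a local minimizer of \eqref{eq:exact}, then $\varphi(w_j)\in\cone(\Hb)$ for all $j$.
\item[(b)] Let $\Sc\subset\R^F_{++}$. Then (S1) holds if and only if $(W,H)$ is optimal for the variant of \eqref{eq:exact} in which $W'$ may have any number of columns and $\rank(H')=K$.
\item[(c)] Let $\Sc\subset\R^F_{++}$, and let $\Cc$ be a closed convex cone strictly contained in $\Ec(W)$. Then there is a matrix $H$ satisfying Assumption~\ref{ass} and $\Cc\subseteq\cone(\Hb)$ for which $(W,H)$ is not optimal for \eqref{eq:exact}.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $W>0$, and let $x\ge0$ be a unit vector with $\varphi(x)\notin\cone(\Hb)$. Choose $a\in\cone^*(\Hb)$ such that $a^T\varphi(x)<0$. For small $t>0$,
\[
V=(WM-txa^T)\Hb+x\,(ta^T\Hb)
\]
is an NMF with $K+1$ terms, whose right factor has rank $K$. After normalization of the columns, its cost is
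\[
\sum_k\|m_kw_k-ta_kx\|+te^Ta=\|H\|_1+t\,a^T\varphi(x)+O(t^2)<\|H\|_1.
\]

(a) If $x=w_j$, the $j$th column and the extra column coincide, so the two terms can be merged. This gives feasible points of \eqref{eq:exact} that have a smaller cost and tend to $(W,H)$ as $t\to0$.

(b) If (S1) fails, Proposition~\ref{prop:geo}(b) provides a suitable $x\in\Sc$. Conversely, the derivation of \eqref{eq:id} only needs $H'$ and $\Hb$ to have the same row space, so it remains valid for a rectangular $A$.

(c) We construct a second factorization that has the same cost as $(W,H)$ and violates (a). By Proposition~\ref{prop:geo}(b), there is an $x\in\Sc$ with $\varphi(x)\notin\Cc$. Write $x=Wq_1/e^Tq_1$ with $\|q_1\|=1$ and $\psi(q_1)=0$. Then $q_1^Tz>0$ for all nonzero $z\in\Cc$, and $q_1^T\Delta q_1=0$ by \eqref{eq:quad}.

Since $\tr(\Delta)=0$, we can complete $q_1$ to an orthonormal basis $q_1,\dots,q_K$ with $q_j^T\Delta q_j=0$ for all $j$. This is a classical fact (see, e.g.,~\cite{sz}): on the orthogonal complement of the vectors already chosen, the quadratic form has trace zero, so it vanishes at some unit vector. Choose the signs so that $e^Tq_j=\|Wq_j\|>0$. Then every $q_j$ lies in the dual of $\Ec(W)$.

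By compactness, for small $\tau>0$ the polyhedral cone
\[
\{z\ge0\mid q_1^Tz\ge\tau e^Tz,\ \ q_j^Tz\ge0\text{ for }j\ge2\}
\]
contains $\Cc$ and has $e$ in its interior. Scale its extreme rays by positive factors so that they sum to $e$, and take them as the columns of $H=\Hb$. Then
\[
V=WH=\sum_j(Wq_j)(q_j^TH)
\]
is an NMF whose normalized columns lie in $\Sc$. Its cost is
\[
\sum_j\|Wq_j\|\,e^Tq_j=\sum_j(e^Tq_j)^2=K=\|H\|_1.
\]
Its first row of activations is positive. If it were optimal, part (a) would place a nonzero vector with zero first entry in the cone of its normalized activations, which is impossible. Hence neither factorization is optimal.
\end{proof}

\paragraph{Discussion}
For $W>0$, \emph{the classical SSC guarantees identifiability of \eqref{eq:exact} if and only if $W$ is equiangular}. One direction is Theorem~\ref{th:main}. For the other, suppose that $W$ is not equiangular. Since $\Delta$ is symmetric, some $\Delta e_j$ is not proportional to $e-e_j$, and so lies outside $\Ec(I)$. Choose $r$ with $e^Tr>\|r\|$ and $r^T\Delta e_j<0$, and take $H=\Hb$ with $\cone(H)=\{z\ge0\mid r^Tz\ge0\}$. This $H$ satisfies the SSC by \eqref{eq:test}, but $(W,H)$ is not even a local minimizer, by Proposition~\ref{prop:nec}(a).

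Exchanging the roles of $W$ and $I$ in this construction gives a matrix that satisfies the $W$-SSC but not the SSC. Neither condition is therefore stronger than the other.

\subsection{Recovering the factors via convex optimization}

Although the $W$-SSC involves the unknown dictionary, it can be tested on the data. In this subsection we use orthonormal coordinates on the column space of $V$, so that $F=K$, and we disregard the signs of $W$. Let $y_1,\dots,y_J$ generate the distinct extreme rays of $\cone^*(V)$; these are the inner normals of the facets of $\cone(V)$. Consider the second-order cone program
\begin{equation}\label{eq:socp}
\max_{S\in\R^{K\times K}}\ \tr(S)\quad\text{such that}\quad\|Sy_i\|\le y_i^TVe\ \text{ for }1\le i\le J.
\end{equation}
It plays for sparse NMF the role that the maximum-volume inscribed ellipsoid plays for min-vol NMF~\cite{mvie}. It is also related to the dual certificates for factorizations of unrestricted size in~\cite{bmp}.

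\begin{proposition}\label{prop:socp}
If $H$ satisfies the $W$-SSC, then $WMW^T$ is the unique solution of \eqref{eq:socp}. Exactly $K$ constraints are active there, and their vectors $y_i$ are positive multiples of the columns of $W^{-T}$.

Conversely, if exactly $K$ constraints are active at a solution $S$, then the corresponding vectors $Sy_i/\|Sy_i\|$ form an invertible matrix $X$ such that $X^{-1}V$ is nonnegative and satisfies the $X$-SSC.
\end{proposition}

\begin{proof}
The map $y\mapsto a=MW^Ty$ is a linear bijection from $\cone^*(V)$ onto $\cone^*(\Hb)$, and
\begin{equation}\label{eq:slack}
y^TVe-\|WMW^Ty\|=\psi(a).
\end{equation}
So $WMW^T$ is feasible by (S1). By the triangle inequality, any feasible $S$ satisfies $\|Sy\|\le y^TVe$ on all of $\cone^*(V)$. The vectors $g_k=W^{-T}e_k$ belong to this cone and satisfy $g_k^TVe=m_k$. Therefore
\[
\tr(S)=\sum_kw_k^TSg_k\le\sum_km_k,
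\]
with equality if and only if $Sg_k=m_kw_k$ for all $k$, that is, $S=WMW^T$. By (S2) and the superadditivity of $\psi$, each $e_k$ spans an extreme ray of $\cone^*(\Hb)$. By \eqref{eq:slack} and (S2), these rays give exactly the active constraints.

Conversely, let $y_1,\dots,y_K$ be active and put $x_k=Sy_k/\|Sy_k\|$. The zero matrix is strictly feasible, so there are Lagrange multipliers $\alpha_k\ge0$ with $I=\sum_k\alpha_kx_ky_k^T$. Hence $X$ is invertible, all $\alpha_k$ are positive, and the rows of $X^{-1}$ are the $\alpha_ky_k^T$. In particular $X^{-1}V\ge0$. Activity gives $S(\alpha_ky_k)=(X^{-1}Ve)_k\,x_k$, that is, $S=X\diag(X^{-1}Ve)X^T$. Identity \eqref{eq:slack} thus holds for the factorization $(X,X^{-1}V)$, and the strictness of the other constraints gives \eqref{eq:test}.
\end{proof}

\paragraph{Computational cost}
For fixed $K$, the number of facets is $J=O(N^{\lfloor(K-1)/2\rfloor})$. Under the $W$-SSC, the nonconvex problem \eqref{eq:exact} then reduces to one convex program of polynomial size. For large $K$, enumerating the facets is expensive.

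\section{Showcase 1: Deterministic activations without pure pixels}\label{sec:det}

\paragraph{Pairwise mixtures}
Let $K\ge5$, and let the columns of $H$ be the vectors $e_j+e_k$ with $j<k$, so that every sample is an equal mixture of two sources. A vector of $\cone^*(\Hb)$ has at most one negative entry, and its other entries are at least as large in absolute value. This cone is therefore generated by the vectors $e_k$ and $e-2e_k$. By \eqref{eq:test} and \eqref{eq:quad}, the $W$-SSC holds if and only if
\[
\sum_l\|w_k-w_l\|^2<\frac14\sum_{j,l}\|w_j-w_l\|^2\qquad\text{for all }k.
\]
Sparse NMF thus recovers the sources as long as none of them accounts for a quarter of the total squared distance.

\paragraph{Expanded SSC}
More generally, the effect of $W$ can be summarized by one number,
\[
R(W)=\max_{z\in\Ec(W)\setminus\{0\}}\ \min_{t>0}\|tz-e\|.
\]
We have $1\le R(W)\le\sqrt{K-1}$, because $\Ec(W)$ lies in the orthant and touches its boundary. Equiangular dictionaries have $R(W)=1$. Let $\Cc_R$ be the cone generated by $\{z\ge0\mid\|z-e\|\le R\}$. For $1\le R\le\sqrt{K-1}$, the inclusion $\Cc_R\subseteq\cone(\Hb)$ is the expanded SSC studied in~\cite{bgs}, with their parameter $p=\sqrt{K-R^2}$. It interpolates between the SSC and separability.

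\begin{proposition}\label{prop:R}
If $\Cc_R\subseteq\cone(\Hb)$ for some $R>R(W)$, then $H$ satisfies the $W$-SSC. Moreover, for any $c\in\R^F$ and $r>0$,
\begin{equation}\label{eq:R}
R(W)\le\frac{\|W-ce^T\|_2}{r}+\frac{\|u\|}{r^2},\qquad\text{where }u_k=\|w_k-c\|^2-r^2.
\end{equation}
\end{proposition}

\begin{proof}
Condition (S1) holds because $\Ec(W)\subseteq\Cc_R$. Let $a\neq0$ be a zero of $\psi$ in $\cone^*(\Hb)$. By Proposition~\ref{prop:geo}(b), $a^Tz=0$ for some $z\in\Ec(W)$ with $\|z-e\|\le R(W)<R$. For small $t>0$ we have $z+te_k\in\Cc_R$, so $a_k\ge0$ for every $k$. Proposition~\ref{prop:geo}(c) now gives (S2).

For the bound, let $\|x\|=1$ and $s=\|x-c\|$. Expanding $\|x-w_k\|^2$ around $c$ gives
\[
2\varphi(x)=(s^2+r^2)e+u-2(W-ce^T)^T(x-c).
\]
Since $2s/(s^2+r^2)\le1/r$, the distance from $2\varphi(x)/(s^2+r^2)$ to $e$ is at most the right-hand side of \eqref{eq:R}. Every nonzero point of $\Ec(W)$ is a positive multiple of a convex combination of such vectors.
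\end{proof}

The choice $c=0$, $r=1$ gives $R(W)\le\|W\|_2$. A better choice of $c$ removes the component shared by all columns, which dominates in most nonnegative dictionaries.

For example, let $F\ge K$, and let $W$ be obtained by normalizing the columns of $\frac12ee^T+Z$, where $Z$ has independent entries uniform on $[-\frac12,\frac12]$. For large $F$, the columns of $W$ have inner products close to $3/4$. Take $\nu=\sqrt{F/3}$, $c=e/(2\nu)$ and $r=1/2$. Both $\|w_k-c-Ze_k/\nu\|$ and $\|Ze_k\|/\nu-r$ have mean square $O(1/F)$, and $\mathbb E\|Z\|_2=O(\sqrt F)$. By \eqref{eq:R}, $R(W)$ is bounded in probability, uniformly in $K$ and $F$.

\section{Showcase 2: Random activations of any density}\label{sec:random}

In this section, the entries of $H$ are independent copies of $b\zeta/\theta$. Here $b$ is a Bernoulli variable with mean $\theta\in(0,1)$, and $\zeta$ is an independent standard exponential variable. Each entry has mean $1$ and variance $\sigma^2=2/\theta-1$. A sample mixes about $\theta K$ sources, so for fixed $\theta$ separability requires a number of samples exponential in $K$. We show that a linear number is enough for sparse NMF.

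\begin{theorem}\label{th:random}
There is an absolute constant $C$ with the following property. Let $R>1$ and
\begin{equation}\label{eq:N}
N\ge C\,K\,\theta^{-3}\exp\Big(\frac{54\,\theta R^2}{1-\theta}\Big).
\end{equation}
Then, with probability at least $1-1/K$, the matrix $H$ has rank $K$ and $\Cc_R\subseteq\cone(\Hb)$. On this event, for every $W$ of rank $K$ with $R(W)<R$, the pair $(W,H)$ is the unique solution of \eqref{eq:exact} up to permutation.
\end{theorem}

\begin{proof}
We use the $\varepsilon$-net theorem~\cite{behw} in the following form. There is an absolute constant $C_0$ such that, for $\pi\le1/2$ and any distribution on $\R^K$, with probability at least $1-\exp(-K)$, a sample of $N\ge C_0K\pi^{-1}\log(1/\pi)$ independent points meets every closed half-space of probability at least $\pi$. Its use to find points inside a random polytope is standard; see, e.g.,~\cite{hlo}.

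Take
\[
\pi=\Big(\frac{\theta}{192}\Big)^2\exp\Big(-\frac{36\,\theta R^2}{1-\theta}\Big).
\]
Since $\log(1/\pi)\le\pi^{-1/2}$, condition \eqref{eq:N} provides enough samples. Let $x$ have its entries in $\{0\}\cup[\frac12,\infty)$ and satisfy $\|x-e\|\le6R$. By Proposition~\ref{prop:depth} in Appendix~\ref{app}, every closed half-space containing $x$ has probability at least $\pi$. On the $\varepsilon$-net event, no such $x$ can be strictly separated from the columns of $H$, so all of them lie in $\conv(H)$.

Now let $x\ge0$ with $\|x-e\|\le3R$. It is a convex combination of the vectors obtained by rounding each of its entries in $(0,\frac12)$ to $0$ or $\frac12$. Rounding at most doubles the distance to $e$. Hence
\begin{equation}\label{eq:ball}
\{x\ge0\mid\|x-e\|\le3R\}\subseteq\conv(H),
\end{equation}
and in particular $\rank(H)=K$.

It remains to normalize the rows. Let $\bar m=He/N$ and $\xi_k=(\bar m_k-1)^2$. The fourth central moment of an entry of $H$ is at most $24/\theta^3$ (see Appendix~\ref{app}). The independent variables $\xi_k$ therefore satisfy
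\begin{equation}\label{eq:xi}
\mathbb E\,\xi_k=\frac{\sigma^2}N\le\frac2{\theta N},\qquad
\mathbb E\,\xi_k^2\le\frac{12}{(\theta N)^2}+\frac{24}{(\theta N)^3}\le\frac{36}{(\theta N)^2}.
\end{equation}
We may assume $\theta N\ge18K$. Chebyshev's inequality then gives $\|\bar m-e\|\le1$, except with probability at most $144K/(\theta N)^2\le1/(2K)$. In that case, for $z\ge0$ with $\|z-e\|\le R$,
\[
\|\diag(\bar m)z-e\|\le2R+1\le3R.
\]
By \eqref{eq:ball}, $z\in\cone(\Hb)$. The total failure probability is at most $\exp(-K)+1/(2K)\le1/K$. The last claim follows from Proposition~\ref{prop:R} and Theorem~\ref{th:main}.
\end{proof}

The linear dependence on $K$ is optimal, since $\rank(H)=K$ requires $N\ge K$. The next result shows that an exponential dependence on $\theta R^2$ is also unavoidable for the model \eqref{eq:exact}.

\begin{proposition}\label{prop:lower}
Let $2\le\ell<K$, $N\ge K$ and $\eta>0$. There is a positive dictionary $W$ of rank $K$ with $R(W)^2<3\ell$ such that
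\[
\mathbb P\big(\rank(H)=K\text{ and }(W,H)\text{ solves \eqref{eq:exact}}\big)\le N(1-\theta)^\ell+\eta.
\]
\end{proposition}

\begin{proof}
Let $X$ be the equiangular matrix obtained by normalizing the columns of $I+ee^T$. Let $c$ be the mean of its columns, and $r$ their common distance to $c$. Then $\|X-ce^T\|_2^2=r^2K/(K-1)\le2r^2$. For $s>0$, define $W_s$ by replacing $x_k$ with $(x_1+sx_k)/\|x_1+sx_k\|$ for $2\le k\le\ell$. As $s\to0$, the first $\ell$ columns tend to $x_1$, so \eqref{eq:R} gives $\limsup R(W_s)^2\le2\ell$.

Meanwhile $e-W_s^Tx_1$ tends to a nonzero vector whose first $\ell$ entries vanish. Except with probability at most $N(1-\theta)^\ell$, no column of $H$ vanishes on these entries. For every such $H$ of rank $K$, the limit lies outside the closed set $\cone(\Hb)$. By Proposition~\ref{prop:nec}(a), $(W_s,H)$ is then not optimal for all small $s$. We conclude by dominated convergence.
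\end{proof}

This obstruction disappears if the norm constraints are imposed after whitening the data.

\begin{corollary}\label{cor:white}
Replace the constraints $\|w'_k\|=1$ in \eqref{eq:exact} by ${w'_k}^T(VV^T)^\dagger w'_k=1$. For each $\theta\in(0,1)$ there is an integer $\alpha$ such that, for $N=\alpha K$ and with probability tending to one as $K\to\infty$, the following holds for \emph{every} $W\ge0$ of rank $K$: the only solution is $(W,H)$, up to scaling and permutation.
\end{corollary}

\begin{proof}
Let $\Sigma=HH^T$. In the new inner product, the Gram matrix of $W$ is $\Sigma^{-1}$. Let $\widehat W$ be the normalized dictionary, written in orthonormal coordinates for this inner product. Normalization does not change $\Hb$. Since $(\Sigma^{-1})_{kk}\ge1/\Sigma_{kk}$,
\[
R(\widehat W)^2\le\|\widehat W\|_2^2\le\max_k\Sigma_{kk}\big/\lambda_{\min}(\Sigma).
\]
With $Z=H-ee^T$, we have $\Sigma\succeq H(I-ee^T/N)H^T=ZZ^T-N(\bar m-e)(\bar m-e)^T$. The following limits hold in probability:
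\begin{itemize}
\item $\lambda_{\min}(ZZ^T)/N\to\sigma^2(1-\alpha^{-1/2})^2$, by the Bai--Yin theorem~\cite{by} for centered i.i.d.\ entries with a finite fourth moment;
\item $\|\bar m-e\|^2\to\sigma^2/\alpha$, by \eqref{eq:xi};
\item $\max_k\Sigma_{kk}/N\to\sigma^2+1\le2\sigma^2$, by a union bound, since each $\Sigma_{kk}/N$ has fourth central moment $O(N^{-2})$.
\end{itemize}
For $\alpha\ge100$, it follows that $R(\widehat W)<2$ with probability tending to one. Apply Theorem~\ref{th:random} with $R=2$. Its conclusion is uniform in the dictionary and does not depend on its signs (Remark~\ref{rem:sign}).
\end{proof}

\section{Extension to noisy data and $\beta$-divergences}\label{sec:noise}

We return to the penalized model \eqref{eq:pen}, now applied to a perturbation $\widetilde V\ge0$ of $V$. No condition beyond the $W$-SSC is needed.

\begin{theorem}\label{th:noise}
Let $H$ satisfy the $W$-SSC, and let $\beta\le2$. There are constants $C,\tau_0>0$, depending only on $(W,H,\beta)$, with the following property. Suppose that $\lambda>0$ and
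\[
\|\widetilde V-V\|_F\le1,\qquad D_\beta(\widetilde V|V)\le\varepsilon^2,\qquad\tau:=\lambda+\varepsilon^2/\lambda\le\tau_0.
\]
Let $(W',H')$ be a global minimizer of \eqref{eq:pen} for the data $\widetilde V$, or any feasible point whose objective value is at most that of $(W,H)$. Then
\[
\min_\Pi\big(\|W'-W\Pi\|_F+\|H'-\Pi^TH\|_F\big)\le C\tau.
\]
In particular, the choice $\lambda=\varepsilon$ gives an error $O(\varepsilon)$.
\end{theorem}

\begin{proof}
If the statement fails, there is a sequence of instances along which $\tau\to0$ and the error divided by $\tau$ tends to infinity. All $O(\cdot)$ terms refer to this sequence. Note that $\varepsilon\le\tau$, and put $\rho=\|W'H'-V\|_F$.

\emph{Step 1: convergence.} By hypothesis,
\[
D_\beta(\widetilde V|W'H')+\lambda\|H'\|_1\le\varepsilon^2+\lambda\|H\|_1.
\]
Hence $\|H'\|_1\le\|H\|_1+\tau$, and the entries of $V$, $\widetilde V$ and $W'H'$ are bounded by a constant $B$. Since $\beta\le2$, formula \eqref{eq:beta} gives $d_\beta(x|y)\ge\frac12B^{\beta-2}(x-y)^2$ on $[0,B]^2$. It follows that
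\begin{equation}\label{eq:rho}
\rho^2\le4B^{2-\beta}\big(2\varepsilon^2+\lambda(\|H\|_1-\|H'\|_1)\big).
\end{equation}
Thus $\rho\to0$, and every limit point of $(W',H')$ is feasible for \eqref{eq:exact} with cost at most $\|H\|_1$. By Theorem~\ref{th:main}, after passing to a subsequence and permuting, $(W',H')\to(W,H)$.

\emph{Step 2: the perturbed trace identity.} The matrix $W'$ eventually has full column rank and a bounded pseudoinverse. So $A_0=(W')^\dagger WM$ satisfies $A_0\Hb=(W')^\dagger V=H'+O(\rho)$. Hoffman's bound~\cite{hoffman} states that the distance from a vector $a$ to $\cone^*(\Hb)$ is at most a constant times the norm of the negative part of $\Hb^Ta$. As $H'\ge0$, there is a matrix $A=A_0+O(\rho)$ whose rows $a_j^T$ satisfy $a_j\in\cone^*(\Hb)$. Since $\Hb$ has full row rank,
\begin{equation}\label{eq:pert}
A\Hb=H'+O(\rho),\qquad W'A=WM+O(\rho),\qquad A\to M.
\end{equation}
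The computation leading to \eqref{eq:id} now yields
\[
0\le\sum_j\psi(a_j)\le\|H'\|_1-\|H\|_1+O(\rho).
\]
Inserting this in \eqref{eq:rho} gives $\rho^2=O(\varepsilon^2+\lambda\rho)$. Therefore $\rho=O(\tau)$, and $\psi(a_j)=O(\tau)$ for all $j$.

\emph{Step 3: $A$ is nearly diagonal.} Fix $j$. By \eqref{eq:test}, write $a_j=c+\sum_it_ir_i$ with $c\ge0$ and $t_i\ge0$. Superadditivity gives
\[
\psi(c)+\sum_it_i\psi(r_i)\le\psi(a_j)=O(\tau),
\]
where all terms are nonnegative. So $t_i=O(\tau)$, $\psi(c)=O(\tau)$ and $c\to m_je_j$. By \eqref{eq:quad},
\[
2c_j\sum_{k\ne j}\Delta_{jk}c_k\le c^T\Delta c=\psi(c)\big(e^Tc+\|Wc\|\big)=O(\tau).
\]
Since $\Delta_{jk}>0$ for $k\neq j$, the off-diagonal entries of $A$ are $O(\tau)$. By \eqref{eq:pert}, $A_{kk}w'_k=m_kw_k+O(\tau)$. Taking norms gives $A=M+O(\tau)$. Hence $W'=W+O(\tau)$ and $H'=H+O(\tau)$, a contradiction.
\end{proof}

For example, let the entries of $T\widetilde V$ be Poisson variables whose means are the entries of $TV$. The inequality $d_1(x|y)\le(x-y)^2/y$ gives $\mathbb E\,D_1(\widetilde V|V)\le FN/T$. With $\beta=1$ and $\lambda=T^{-1/2}$, the sparse KL-NMF model of~\cite{lgi}, with equal weights, therefore estimates both factors at the parametric rate $T^{-1/2}$ in probability as $T\to\infty$.

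\section{Conclusion}

We have shown that the standard sparse NMF model is identifiable under a scattering condition of the same kind as for min-vol NMF, with the inscribed ball replaced by an ellipsoid built from the distances between the sources. The condition can be tested on the data, allows highly correlated sources and dense activations, and implies stability under noise for all $\beta\le2$.

Three questions remain. The $W$-SSC is sharp in the senses of Proposition~\ref{prop:nec}, but we have not characterized all identifiable instances of \eqref{eq:exact}. The constants in Theorem~\ref{th:noise} are not explicit. Finally, our guarantees concern global minimizers, and it would be valuable to know when the multiplicative updates of~\cite{lgi} reach one.

\appendix
\section{Half-space probabilities for Bernoulli--exponential vectors}\label{app}

Let $h\in\R^K$ be a column of the random matrix of Section~\ref{sec:random}.

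\begin{proposition}\label{prop:depth}
If the entries of $x$ belong to $\{0\}\cup[\frac12,\infty)$, then for every $a\in\R^K$,
\[
\mathbb P(a^Th\le a^Tx)\ge\Big(\frac\theta{192}\Big)^2\exp\Big(-\frac{\theta\,\|x-e\|^2}{1-\theta}\Big).
\]
\end{proposition}

\begin{proof}
We change the measure so that $h$ has mean $x$. Let $P$ be the law of one entry. For $u\ge0$, define a law $Q_u$ with mean $u$ as follows.
\begin{itemize}
\item If $u\theta\le1$, it is the law of $b'\zeta/\theta$, where $b'$ is Bernoulli with mean $u\theta$. Then
\[
\int(dQ_u/dP)^2\,dP=1+\frac{\theta(u-1)^2}{1-\theta}.
\]
\item If $u\theta>1$, it is the law of $(\zeta+u\theta-1)/\theta$. The same integral then equals $\exp(u\theta-1)/\theta$. Since $v=u-1\ge(1-\theta)/\theta\ge\log(1/\theta)$, its logarithm is at most
\[
\theta v+\frac{(1-\theta)^2}\theta\le v\le\frac{\theta v^2}{1-\theta}.
\]
\end{itemize}
Let $Q=\bigotimes_kQ_{x_k}$ and $Y=a^T(h-x)$. The Cauchy--Schwarz inequality gives
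\[
Q(Y\le0)^2\le\mathbb P(Y\le0)\,\exp\Big(\frac{\theta\,\|x-e\|^2}{1-\theta}\Big).
\]
It remains to show that $Q(Y\le0)\ge\theta/192$. From here on, expectations are taken under $Q$.

If $b'$ has mean $q$, then $b'\zeta$ has variance $2q-q^2\ge q$ and fourth central moment $24q-24q^2+12q^3-3q^4\le24q$. A shifted exponential variable has kurtosis $9$. By the assumption on $x$, each $h_k$ is therefore either constant or has kurtosis at most $\kappa=48/\theta$. By independence, $\mathbb EY=0$ and $\mathbb EY^4\le\kappa(\mathbb EY^2)^2$.

If $Y=0$ almost surely, there is nothing to prove. Otherwise, H\"older's inequality gives $(\mathbb E|Y|)^2\ge\mathbb EY^2/\kappa$. On the other hand,
\[
(\mathbb E|Y|)^2=4\big(\mathbb E\max(-Y,0)\big)^2\le4\,\mathbb EY^2\;Q(Y\le0).
\]
Hence $Q(Y\le0)\ge1/(4\kappa)=\theta/192$.
\end{proof}

\small
\begin{thebibliography}{99}

\bibitem{abdolali} M.~Abdolali and N.~Gillis, \emph{Simplex-structured matrix factorization: sparsity-based identifiability and provably correct algorithms}, SIAM J. Math. Data Sci., 3 (2021).

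\bibitem{bmp} F.~Bach, J.~Mairal, and J.~Ponce, \emph{Convex sparse matrix factorizations}, arXiv:0812.1869, 2008.

\bibitem{by} Z.~D. Bai and Y.~Q. Yin, \emph{Limit of the smallest eigenvalue of a large dimensional sample covariance matrix}, Ann. Probab., 21 (1993).

\bibitem{bgs} G.~Barbarino, N.~Gillis, and S.~Saha, \emph{Robustness of minimum-volume nonnegative matrix factorization under an expanded sufficiently scattered condition}, arXiv:2511.04291, 2025.

\bibitem{behw} A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth, \emph{Learnability and the Vapnik--Chervonenkis dimension}, J. ACM, 36 (1989).

\bibitem{ds} D.~Donoho and V.~Stodden, \emph{When does non-negative matrix factorization give a correct decomposition into parts?}, NIPS, 2003.

\bibitem{dorrell} W.~Dorrell, \emph{How optimality structures sparse dictionaries: theory for interpreting SAE representations}, arXiv:2606.02385, 2026.

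\bibitem{dlw} W.~Dorrell, P.~E. Latham, and J.~Whittington, \emph{Convex efficient coding}, arXiv:2601.10482, 2026.

\bibitem{eggert} J.~Eggert and E.~K\"orner, \emph{Sparse coding and NMF}, IEEE Int. Joint Conf. on Neural Networks, 2004.

\bibitem{fhs} X.~Fu, K.~Huang, and N.~D. Sidiropoulos, \emph{On identifiability of nonnegative matrix factorization}, IEEE Signal Process. Lett., 25 (2018).

\bibitem{fmhs} X.~Fu, W.-K. Ma, K.~Huang, and N.~D. Sidiropoulos, \emph{Blind separation of quasi-stationary sources: exploiting convex geometry in covariance domain}, IEEE Trans. Signal Process., 63 (2015).

\bibitem{gs} R.~Gribonval and K.~Schnass, \emph{Dictionary identification: sparse matrix-factorization via $\ell_1$-minimization}, IEEE Trans. Inform. Theory, 56 (2010).

\bibitem{hlo} S.~Hayakawa, T.~Lyons, and H.~Oberhauser, \emph{Estimating the probability that a given vector is in the convex hull of a random sample}, Probab. Theory Related Fields, 185 (2023).

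\bibitem{hoffman} A.~J. Hoffman, \emph{On approximate solutions of systems of linear inequalities}, J. Res. Nat. Bur. Standards, 49 (1952).

\bibitem{hoyer} P.~O. Hoyer, \emph{Non-negative sparse coding}, IEEE Workshop on Neural Networks for Signal Processing, 2002.

\bibitem{hu} J.~Hu and K.~Huang, \emph{Global identifiability of $\ell_1$-based dictionary learning via matrix volume optimization}, NeurIPS, 2023.

\bibitem{hss} K.~Huang, N.~D. Sidiropoulos, and A.~Swami, \emph{Non-negative matrix factorization revisited: uniqueness and algorithm for symmetric decomposition}, IEEE Trans. Signal Process., 62 (2014).

\bibitem{lgi} V.~Leplat, N.~Gillis, and J.~Idier, \emph{Multiplicative updates for NMF with $\beta$-divergences under disjoint equality constraints}, SIAM J. Matrix Anal. Appl., 42 (2021); arXiv:2010.16223.

\bibitem{lin15} C.-H. Lin, W.-K. Ma, W.-C. Li, C.-Y. Chi, and A.~Ambikapathi, \emph{Identifiability of the simplex volume minimization criterion for blind hyperspectral unmixing: the no-pure-pixel case}, IEEE Trans. Geosci. Remote Sens., 53 (2015).

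\bibitem{mvie} C.-H. Lin, R.~Wu, W.-K. Ma, C.-Y. Chi, and Y.~Wang, \emph{Maximum volume inscribed ellipsoid: a new simplex-structured matrix factorization framework via facet enumeration and convex optimization}, SIAM J. Imaging Sci., 11 (2018).

\bibitem{sz} J.~F. Sturm and S.~Zhang, \emph{On cones of nonnegative quadratic functions}, Math. Oper. Res., 28 (2003).

\bibitem{vuthanh} O.~Vu Thanh, \emph{Low-rank matrix factorizations with volume-based constraints and regularizations}, arXiv:2412.06380, 2024.

\bibitem{wwy} Y.~Wang, S.~Wu, and B.~Yu, \emph{Unique sharp local minimum in $\ell_1$-minimization complete dictionary learning}, J. Mach. Learn. Res., 21 (2020).

\end{thebibliography}
\end{document}
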